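# Clustering via Fractional Matrix Powering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matrix powering algorithm of Zhou and Woodruff raises a similarity matrix to a power $t$ and groups two nodes when their rows are close. In the planted partitions model they proved that $t=2$ works for a probability gap of order $n^{-1/4}$, and concluded that squaring is optimal. We ask which *real* exponent is best, and determine the gap needed for every $t>0$, with matching upper and lower bounds. For dense graphs with equal blocks the best exponent is $3/2$, and the gap is $n^{-1/3}$. In the worst case over block sizes the best exponent is $1+1/\sqrt2$. For equal blocks and average degree $n^\alpha$ it is $1/\alpha+1/2$. These results come from a limit law for the distance between two rows, which also gives the exact asymptotic error for equal blocks. Finally, a small change in how rows are compared reaches the gap $n^{-1/3}$ for all block sizes with one squaring.

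## 1. INTRODUCTION

A simple way to cluster a graph is to describe each node by the walks that leave it, and to group nodes with similar descriptions. Zhou and Woodruff [15] do this with the rows of a power of the adjacency matrix. Pons and Latapy [14] use the transition matrix of the random walk. Such a method has one main parameter, the exponent. A small exponent sees too little of the graph, while a large one sees little besides the degrees.

Zhou and Woodruff analyzed this tradeoff for a random graph with a planted partition. Their analysis needs a constant gap between the edge probabilities when $t=1$, and a gap of order $n^{-1/(2t)}$ for integers $t\ge2$. This singles out $t=2$. But a symmetric matrix can be raised to any positive power, and nothing forces the two effects to balance at an integer. Where do they balance?

This paper answers that question. For dense graphs with equal blocks, $t=1$ and $t=2$ turn out to need the same gap. The optimum lies halfway between them and is polynomially better than both. Unequal blocks can move the optimum to an irrational number.

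Section 2 states the algorithm. Section 3 gives the model, earlier work and our main result. Section 4 proves the guarantees and the lower bounds, Section 5 computes the limiting error, and Section 6 lists open problems.

## 2. THE FRACTIONAL POWERING ALGORITHM

For a real symmetric matrix $\hat A=\sum_\ell\hat\lambda_\ell u_\ell u_\ell^T$ and $t>0$, let $\hat A^t=\sum_\ell\hat\lambda_\ell^t u_\ell u_\ell^T$, with any branch of the power at negative eigenvalues. Write $\hat A^t_i$ for row $i$.

**Algorithm**

Input: a symmetric similarity matrix $\hat A$, a real exponent $t>0$ and a threshold $\epsilon$

Output: a verdict for each pair of nodes

1. Form $\hat A^t$.
2. Report "same cluster" for $i,j$ if $\|\hat A^t_i-\hat A^t_j\|^2<\epsilon$, and "different clusters" otherwise.

For integer $t$ this is the rule of [15]. As in the experiments there, we score it by the fraction of pairs that receive a wrong verdict. Let $\mathrm{err}$ be this fraction for the best $\epsilon$. Our lower bounds therefore hold even when $\epsilon$ is tuned with knowledge of the answer.

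A nearly best threshold can be found from the number of same-cluster pairs alone. Choose $\epsilon$ so that the number of pairs reported "same" is as close to that number as possible. The sets reported at different thresholds are nested, so the resulting error is at most $3\,\mathrm{err}$.

### 2.1 A Connection to the Spectrum

Whatever branch is used,
$$\|\hat A^t_i-\hat A^t_j\|^2=\sum_\ell|\hat\lambda_\ell|^{2t}\,(u_\ell(i)-u_\ell(j))^2 .$$

Here is an informal reading of this sum for a dense graph with $k$ equal blocks, edge probability $q$ within blocks and $p$ across.

- The top eigenvector records the degrees. It adds a random amount of order $n^{2t-2}$.
- The next $k-1$ eigenvectors record the partition. They add order $(q-p)^{2t}n^{2t-1}$ when $i$ and $j$ are in different blocks.
- The remaining eigenvectors, the *bulk*, add order $n^t$. This amount is nearly the same for all pairs, and fluctuates only by $n^{t-1/2}$.

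The two kinds of noise have the same order at $t=3/2$. At this exponent and the critical gap, the signal has order $n$ while the squared distances have order $n^{3/2}$. An argument that places each row near its expectation, as in [15], cannot detect such a signal.

## 3. THE PLANTED PARTITIONS MODEL

The $n$ nodes are divided into $k\ge 2$ blocks of sizes $s_1\ge\dots\ge s_k$, and $\pi_a=s_a/n$. The entries $\hat A_{ij}=\hat A_{ji}$, $i\le j$, are independent Bernoulli variables. Their mean $A_{ij}$ is $q$ within a block and $p<q$ across blocks. Put
$$\gamma=\frac{q-p}{p},\qquad r=\frac{n}{(np)^t}.$$

Throughout, $k$ and $t$ are fixed, $s_k=\Omega(n)$, $np\ge\log n$, and $p$ is bounded away from 1. Since we want to know how small the gap can be, we also assume $\gamma\to0$.

The algorithm *succeeds* if $\mathbf E[\mathrm{err}]\to0$, and *fails* if $\liminf\mathbf E[\mathrm{err}]>0$. We write $f\gg g$ for $f/g\to\infty$, and $f\asymp g$ for $f=\Theta(g)$.

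### 3.1 Related Work

Zhou and Woodruff [15] show that $t=2$ clusters a $1-\delta$ fraction of the rows, with probability at least $1/2$, when $q-p>2\sqrt q\,(k^3/(\delta n))^{1/4}$. Their case against larger integers is that the perturbation of a row outgrows the separation between expected rows. This limits their analysis, but is not a proof that the algorithm fails.

Mukherjee and Zhang [12] compare rows of the centered power $(\hat A-p\mathbf 1\mathbf 1^T)^t$ with $t\approx\log n$. They recover the largest block exactly when $(q-p)s_1\ge C\sqrt{qn}\log^7n$, and they allow $k$ to grow. We know of no earlier tight threshold for either algorithm at a fixed exponent, and of no analysis at a fractional one.

Spectral algorithms handle gaps near $n^{-1/2}$ in dense graphs [11, 3], which is the best possible order; see [1]. Counts of self-avoiding paths give other pairwise tests [5]. The graph powering of [2] is a different operation, which joins nodes within a given distance.

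Our proof uses fluctuations of the entries of a function of a random matrix. These were found by Lytova and Pastur [10] for Gaussian matrices, by Pizzo, Renfrew and Soshnikov [13] and Erdős and Schröder [7] for Wigner matrices, and by Chu [6] for smooth functions of sparse random graphs. Those results assume equal off-diagonal variances, whereas unequal variances cause one of our effects. We prove what we need along the lines of [13], using a Schur complement, the Helffer–Sjöstrand formula and a martingale limit theorem. The first-order approximation of a leading eigenvector is also standard; see [3].

### 3.2 Our Contribution

For dense graphs our main result is the following.

**Theorem.** *Let $p\in(0,1/2)$ be constant.*

*(a) With equal blocks, the algorithm with exponent $t>0$ succeeds if and only if*
$$q-p\ \gg\ n^{-\frac1{2t}}+n^{-\frac12+\frac1{4t}} .$$
*The unique best exponent is $3/2$, and its gap is $n^{-1/3}$.*

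*(b) The exponent $1+1/\sqrt2$ succeeds for all block sizes when $q-p\gg n^{-(1-1/\sqrt2)}$. For blocks of sizes $n/2,n/4,n/4$ it fails when $q-p\ll n^{-(1-1/\sqrt2)}$, and every other exponent fails at some polynomially larger gap.*

The required gaps at a few exponents are as follows.

| $t$ | $1$ | $3/2$ | $1+1/\sqrt2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| equal blocks | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-0.2928\ldots}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| worst block sizes | fails | $n^{-1/4}$ | $n^{-0.2928\ldots}$ | $n^{-1/4}$ | $n^{-1/6}$ |

Theorems 6 and 7 contain this theorem, extend it to sparse graphs, and classify the patterns of block sizes. Theorem 8 gives tight thresholds for the centered algorithm of [12] at fixed exponents. Theorem 9 lowers the gap $\sqrt q\,n^{-1/4}$ of [15] to $\sqrt q\,n^{-1/3}$ at the same computational cost.

These results determine what comparing rows can do. They do not improve on the gap handled by spectral algorithms.

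## 4. PERFORMANCE GUARANTEES

Let $d=np(1-p)$, $M=\hat A/\sqrt d$ and $W=(\hat A-A)/\sqrt d$. Let $u=\mathbf 1/\sqrt n$, and let $v_a$ be the indicator of block $a$ scaled to unit length. Then
$$M=W+\mu\,uu^T+\theta\sum_a\pi_av_av_a^T,\qquad \mu=\frac{np}{\sqrt d},\quad\theta=\gamma\mu .\tag{1}$$
An entry of $W$ has variance $1/n$ across blocks and $(1+\kappa)/n$ within a block, where
$$\kappa=\gamma\,\frac{1-p-q}{1-p}.$$
The signal and the two kinds of noise have sizes
$$S=\frac{\theta^{2t}}n\asymp\frac{\gamma^{2t}}r,\qquad N_1=\frac1{\sqrt d},\qquad N_2=\frac{\mu^{2t-2}}n\asymp\frac1{r\,np}.\tag{2}$$
Put $N=N_1+N_2$. Note that $N_1\gg1/n$ and $\gamma\asymp\theta N_1$.

We adopt three conventions.

*Subsequences.* To prove success or failure, it is enough to prove it along a further subsequence of any subsequence. So we assume that $p$, $\theta$, the $\pi_a$ and the ratios of the scales we compare all converge in $[0,\infty]$.

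*The norm of $W$.* A graph with independent edges of probability at most $q$, where $nq\ge\log n$, has its adjacency matrix within $O(\sqrt{nq})$ of its mean in operator norm, with probability $1-o(1)$ [9, Theorem 5.2]. Our diagonal adds at most 1. So in this section we assume $\|W\|\le R$ for a constant $R\ge2$.

*Random pairs.* A *pair of type $(a,b)$* consists of distinct nodes $i$ in block $a$ and $j$ in block $b$, chosen uniformly and independently of $\hat A$. The symbols $O_P$ and $o_P$ refer to both sources of randomness. We write
$$x=e_i-e_j,\qquad D=d^{-t}\|\hat A^t_i-\hat A^t_j\|^2=x^T|M|^{2t}x .$$
For any vector $w$, the average of $\langle w,x\rangle^2$ over the pair is at most $4\|w\|^2/s_k$. Hence, for vectors $w$ and real symmetric matrices $H$ that may depend on $\hat A$,
$$\langle w,x\rangle=O_P(\|w\|/\sqrt n),\qquad x^THx=O_P(\|H\|_{\rm tr}/n),\tag{3}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

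### 4.1 Proof of the Upper Bound

The plan is to split $D$ into the three parts of Section 2.1 and find the law of each. Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-R,R]$. Let
$$\phi(\xi)=|\xi|^{2t}\chi(\xi),\qquad\psi(\xi)=|\xi|^{2t}(1-\chi(\xi)).$$
We first express $\phi$ through resolvents. For complex $z$, write $\eta=|\mathrm{Im}\,z|$.

**LEMMA 1.** *There is a compactly supported complex measure $\omega=\omega_1+\omega_2$ on $\{\eta\le1\}$ such that*
$$\phi(\xi)=\int\frac{d\omega(z)}{\xi-z}\qquad\text{for all real }\xi .$$
*Here $\omega_1$ has planar density $O(\eta^3)$, and $\omega_2$ lies on the imaginary axis with linear density $O(\eta^{2t})$. In particular $\int\eta^{-1}d|\omega|<\infty$.*

PROOF. Let $\chi_1$ be smooth, equal to 1 near 0, and supported in $[-1,1]$. Put
$$\tilde\chi(\xi+\mathrm iy)=\chi_1(y)\sum_{\ell=0}^3\chi^{(\ell)}(\xi)(\mathrm iy)^\ell/\ell!\,,$$
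so that $\bar\partial\tilde\chi=O(\eta^3)$. Apply the Cauchy–Pompeiu formula to $z^{2t}\tilde\chi$ on the right half-plane and to $(-z)^{2t}\tilde\chi$ on the left half-plane, and add. The area terms give $\omega_1$ and the boundary terms give $\omega_2$. This proves the formula for $\xi\ne0$, and dominated convergence extends it to $\xi=0$. □

Since $\phi$ is real, we may average $\omega$ with its conjugate mirror image, and so assume $\omega(\bar E)=\overline{\omega(E)}$.

The resolvents of $M$ and $W$ differ by a matrix of rank at most $k$ and norm at most $2/\eta$. Lemma 1 therefore gives $\|\phi(M)-\phi(W)\|_{\rm tr}=O(1)$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$. By (1), interlacing and Weyl's inequality,
$$\lambda_1=(1+o(1))\mu,\qquad\theta\pi_k-R\le\lambda_\ell\le\theta+R\quad(2\le\ell\le k),\qquad|\lambda_\ell|\le R\quad(\ell>k).$$
Together with (3), this gives
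$$D=x^T\phi(W)x+D_{\rm top}+D_{\rm mid}+O_P(1/n),\tag{4}$$
where
$$D_{\rm top}=\lambda_1^{2t}\langle u_1,x\rangle^2,\qquad D_{\rm mid}=\sum_{\ell=2}^k\psi(\lambda_\ell)\langle u_\ell,x\rangle^2 .$$
The next lemma evaluates these two terms. Let $Y'=\sqrt n\,\langle Wu,x\rangle$, the centered degree difference of $i$ and $j$ divided by $\sqrt d$.

**LEMMA 2.** *For a pair of type $(a,b)$:*

*(i) $D_{\rm top}=(1+o_P(1))\,N_2\,(Y'+\theta_{ab}+o_P(1))^2$. Here $\theta_{ab}=0$ if $s_a=s_b$, and $\theta_{ab}=\theta(\pi_a-\pi_b+o_P(1))$ otherwise.*

*(ii) $0\le D_{\rm mid}=O_P(S+1/n)$.*

*(iii) If $\theta\to\infty$ and $s_a=s_b$, then $D_{\rm mid}=(2\pi_a^{2t-1}1[a\ne b]+o_P(1))\,S$.*

*(iv) If $\theta\to\infty$ and $a\ne b$, then $D_{\rm top}+D_{\rm mid}\ge(2\pi_k^{2t}-o_P(1))\,S$.*

PROOF. (i) By (1), the component of $u_1$ orthogonal to $u$ has norm at most $(R+\theta)/\lambda_1=o(1)$. Choose the sign of $u_1$ so that $\|u_1-u\|=o(1)$. Since $x\perp u$,
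$$\sqrt n\,\lambda_1\langle u_1,x\rangle=\sqrt n\,\langle Wu_1,x\rangle+\theta\,\langle\sqrt{\pi_a}\,v_a-\sqrt{\pi_b}\,v_b,\ u_1\rangle .$$
The first term is $Y'+o_P(1)$ by (3). The second is $\theta(\pi_a-\pi_b+o(1))$.

If $s_a=s_b$, then $w=v_a-v_b$ satisfies $(M-W)w=\theta\pi_aw$. Hence $(\lambda_1-\theta\pi_a)\langle w,u_1\rangle=\langle Ww,u_1\rangle=O(1)$, and the second term is $O(\theta/\mu)=o(1)$. Squaring and multiplying by $\lambda_1^{2t-2}/n$ proves (i).

(ii) This follows from (3) and $0\le\psi(\lambda_\ell)\le(\theta+R)^{2t}$.

For the rest, let $\theta\to\infty$ and $\Pi=\sum_av_av_a^T$. For $\ell\le k$ we have $\psi(\lambda_\ell)=\lambda_\ell^{2t}$ and $\|(I-\Pi)u_\ell\|\le R/\lambda_\ell=o(1)$. So by (3),
$$\langle u_\ell,x\rangle=\langle u_\ell,\Pi x\rangle+o_P(n^{-1/2}),\qquad\Pi x=v_a/\sqrt{s_a}-v_b/\sqrt{s_b}.$$

(iii) If $a=b$, then $\Pi x=0$. If $a\ne b$ and $s_a=s_b$, then $\|(M-\theta\pi_a)\Pi x\|\le R\|\Pi x\|$. Thus all but an $o(1)$ fraction of $\|\Pi x\|^2=2/s_a$ lies on eigenvalues $(1+o(1))\theta\pi_a$. These have indices between $2$ and $k$, because $1\ll\theta\ll\mu$. The remaining fraction contributes $o(S)$ to $D_{\rm mid}$.

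(iv) The vectors $\Pi u_1,\dots,\Pi u_k$ have Gram matrix $I+o(1)$ and lie in the $k$-dimensional range of $\Pi$. Hence $\sum_{\ell\le k}\langle u_\ell,\Pi x\rangle^2=(1-o(1))\|\Pi x\|^2$. Now use $\|\Pi x\|^2\ge2/n$ and $\lambda_k\ge\theta\pi_k-R$. □

In the original units, the signal in (iii) is $2(q-p)^{2t}s_a^{2t-1}$, the separation computed for integer $t$ in [15].

It remains to treat the bulk. Let $\xi$ have the semicircle law $\rho$ on $[-2,2]$, and put $\bar p=p(1-p)$. Define
$$c_t=\mathrm{Cov}(|\xi|^{2t},\xi^2),\qquad V_t=\mathrm{Var}(|\xi|^{2t}),\qquad\sigma^2=(2-4\bar p)\,c_t^2+8\bar p\,(V_t-c_t^2).$$
Both $|\xi|^{2t}$ and $\xi^2$ increase with $|\xi|$, so $c_t>0$. Also $\mathrm{Var}(\xi^2)=1$, so $V_t\ge c_t^2$ and $\sigma\ge c_t$. The following lemma is proved in the appendix.

**LEMMA 3.** *There are deterministic reals $\beta_1,\dots,\beta_k$, depending on $n$, with the following properties.*

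*(i) $\beta_a-\beta_b=\kappa\,(c_t(\pi_a-\pi_b)+o(1))$, and $\beta_a=\beta_b$ if $s_a=s_b$.*

*(ii) Let $Y=\sqrt d\,(x^T\phi(W)x-\beta_a-\beta_b)$. The empirical distribution of $(Y/\sigma,\,Y'/\sqrt2)$ over the pairs of type $(a,b)$ converges weakly, in probability, to the standard Gaussian law on $\mathbb R^2$.*

By (4), a pair of any type has
$$D=\beta_a+\beta_b+N_1(Y+o_P(1))+D_{\rm top}+D_{\rm mid}.\tag{5}$$
When $s_a=s_b$, Lemma 2 turns this into the limit law
$$D=2\beta_a+N_1Y+N_2Y'^2+2\pi_a^{2t-1}S\cdot1[a\ne b]+o_P(S+N).\tag{6}$$
For bounded $\theta$ we used that $S$ and $D_{\rm mid}$ are both $O_P(1/n)=o_P(N)$.

**THEOREM 4.** *With equal blocks, the algorithm succeeds if $S\gg N$. With arbitrary block sizes, it succeeds if $S\gg N+|\kappa|$.*

PROOF. In both cases $\theta\to\infty$, and $\beta_a=\beta_1+o(S)$ for all $a$. By (6), a same-block pair has $D=2\beta_1+o_P(S)$. By (5) and Lemma 2(iv), a different-block pair has $D\ge2\beta_1+(2\pi_k^{2t}-o_P(1))S$. Take $\epsilon=d^t(2\beta_1+\pi_k^{2t}S)$. □

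### 4.2 Optimality of the Exponent 3/2

Our lower bounds all use one observation. Suppose that, with probability $1-o(1)$, there are $\Omega(n^2)$ same-block pairs with $D>\tau$ and $\Omega(n^2)$ different-block pairs with $D<\tau$. Every threshold misjudges one of these two sets, so the algorithm fails.

**LEMMA 5.** *The algorithm fails in each of the following cases:*

*(i) two distinct blocks have the same size, and $S=O(N)$;*

*(ii) $\theta=O(1)$.*

PROOF. In case (i) let $a\ne b$ be blocks of the same size. In case (ii) take any $a\ne b$. In both cases $S=O(N)$, and a pair of type $(a,b)$ satisfies
$$D\le2\beta_a+CN(1+|Y|+Y'^2)+o_P(N)$$
for a constant $C$. In case (i) this follows from (6). In case (ii) it follows from (5) and Lemma 2(i) and (ii), since $\beta_b-\beta_a=O(\gamma)=O(N_1)$.

Let $\tau=2\beta_a+(3C+1)N$. Apart from $o_P(n^2)$ exceptions, pairs of type $(a,b)$ with $|Y|,|Y'|<1$ have $D<\tau$. Likewise, by (6), pairs of type $(a,a)$ with $Y,Y'^2>3C+2$ have $D>\tau$. By Lemma 3(ii), both sets have size $\Omega(n^2)$ with probability $1-o(1)$. □

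**THEOREM 6.** *With equal blocks, the algorithm with exponent $t>0$ succeeds if and only if*
$$\gamma\ \gg\ \gamma_{\rm eq}:=\max\Big\{\frac1{np},\ \frac r{\sqrt{np}}\Big\}^{1/(2t)} .$$
*It fails if $\gamma=O(\gamma_{\rm eq})$. If $np\asymp n^\alpha$ with $0<\alpha\le1$, the unique best exponent is $t=1/\alpha+1/2$, for which $\gamma_{\rm eq}\asymp n^{-\alpha^2/(2+\alpha)}$.*

PROOF. By (2), $S/N\asymp(\gamma/\gamma_{\rm eq})^{2t}$. If this tends to infinity, apply Theorem 4. On any subsequence where it is bounded, apply Lemma 5(i).

If $np\asymp n^\alpha$, then $\gamma_{\rm eq}\asymp n^{-e(t)}$ with
$$e(t)=\min\Big\{\frac\alpha{2t},\ \frac\alpha2-\frac{2-\alpha}{4t}\Big\}.$$
The first term is strictly decreasing and the second is strictly increasing. They meet at $t=1/\alpha+1/2$. □

Taking $\alpha=1$ gives part (a) of the main theorem. Squaring is the best real exponent only when $\alpha=2/3$.

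### 4.3 Blocks of Different Sizes

Unequal sizes have two opposing effects. Blocks of different sizes have different expected degrees, so the top eigenvector separates them. On the other hand, when $p<1/2$ the rows of a larger block have more variance. By Lemma 3(i) they lie further apart, and the threshold must rise to accommodate them. Two small blocks of the same size suffer from the second effect, and the first does not help to tell them apart.

**THEOREM 7.** *Assume $\limsup p<1/2$. Suppose that any two block sizes are either equal for all $n$ or differ by $\Omega(n)$, and that they are not all equal. If $t\le1$, the algorithm fails. If $t>1$, it succeeds when $\gamma\gg\gamma^*$ and fails when $\gamma\ll\gamma^*$, where*

*(i) $\gamma^*=\max\{(np)^{-1/2},\ r\}$ if all sizes are distinct;*

*(ii) $\gamma^*=\max\{\gamma_{\rm eq},\ r\}$ if the largest size is repeated and no other is;*

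*(iii) $\gamma^*=\max\{(np)^{-1/(2t)},\ r^{1/(2t-1)}\}$ if a size other than the largest is repeated.*

*For $t>1$, the success condition in (iii) is sufficient without these assumptions on $p$ and on the pattern of sizes.*

PROOF. Here $\kappa$ is positive and of order $\gamma$. By Lemma 3(i), so is $\beta_1-\beta_a$ whenever $s_a<s_1$. Put $S'=N_2\theta^2\asymp\gamma^2/r$. For $t>1$ we have $S\le S'$.

*Success.* The condition in (iii) gives $S\gg N_2$, $S\gg\gamma$ and $\gamma\gg N_1$. Since $\kappa=O(\gamma)$ always, Theorem 4 applies, whatever the sizes.

In cases (i) and (ii) we have $\theta\to\infty$ and $S'\gg\gamma+N$. By (5) and Lemma 2(i), a pair with $s_a\ne s_b$ satisfies
$$D\ge2\beta_1+\big((\pi_a-\pi_b)^2-o_P(1)\big)S' .$$
In case (i), (6) gives $D=2\beta_1+o_P(S')$ for same-block pairs. So we may cut at $2\beta_1+cS'$ for a small constant $c>0$.

In case (ii) we also have $S\gg N$. By (6), same-block pairs have $D\le2\beta_1+o_P(S)$, while pairs from two distinct largest blocks have $D=2\beta_1+(2\pi_1^{2t-1}+o_P(1))S$. Since $S\le S'$, we may cut at $2\beta_1+cS$.

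*Failure.* By Lemma 5(ii) we may assume $\theta\to\infty$, so that $N_1\ll\gamma$. We claim that
$$\text{the algorithm fails if }S+S'\ll\gamma.\tag{7}$$
Indeed, (5) and Lemma 2 then give $D=\beta_a+\beta_b+o_P(\gamma)$ for every type. Almost all pairs of type $(1,k)$ therefore lie below the midpoint of $\beta_1+\beta_k$ and $2\beta_1$, and almost all pairs of type $(1,1)$ lie above it.

If $t\le1$, then $S+S'\le2\theta^2/n=O(\gamma^2)$, and (7) applies.

Now let $t>1$ and $\gamma\ll\gamma^*$. We may assume that one term attains the maximum defining $\gamma^*$ for all $n$. It is not $(np)^{-1/2}$, since $\theta\to\infty$.

- If it is $r$, then $S\le S'\ll\gamma$, and (7) applies.
- If it is $\gamma_{\rm eq}$ or $(np)^{-1/(2t)}$, then $S\ll N$ and two blocks have the same size. Lemma 5(i) applies.
- If it is $r^{1/(2t-1)}$, then $S\ll\gamma$. By Lemma 5(i) we may also assume $N\ll S$. Take $a\ne b$ with $s_a=s_b<s_1$. By (6), pairs of type $(a,b)$ have $D=2\beta_a+o_P(\gamma)$, and pairs of type $(1,1)$ have $D=2\beta_1+o_P(\gamma)$. The level $\tau=\beta_1+\beta_a$ shows failure. □

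For $np\asymp n^\alpha$, case (iii) has $\gamma^*\asymp n^{-e(t)}$ with
$$e(t)=\min\Big\{\frac\alpha{2t},\ \frac{\alpha t-1}{2t-1}\Big\}.$$
Again the first term strictly decreases and the second strictly increases. So the unique best exponent is the larger root of
$$2t^2-2(1+1/\alpha)\,t+1=0 .$$
For $\alpha=1$ this is $t=1+1/\sqrt2$, with $e(t)=1-1/\sqrt2$. This proves part (b) of the main theorem.

Two other consequences for dense graphs are worth noting. When the sizes are distinct, case (i) shows that every $t\ge3/2$, including plain squaring, works for all gaps $\gg n^{-1/2}$. When $p=1/2$ we have $\kappa=-\gamma^2$, and Theorem 4 shows that $t=3/2$ works for all gaps $\gg n^{-1/3}$ and all sizes. So the assumption on $p$ in Theorem 7 cannot be dropped.

### 4.4 Two Variants

We first consider the centered algorithm of [12], which requires knowledge of $p$.

**THEOREM 8.** *Run the algorithm on $\hat A-p\mathbf 1\mathbf 1^T$. With equal blocks it succeeds if and only if $\gamma^{2t}\gg r/\sqrt{np}$. Under the assumptions of Theorem 7 with $t>1$, it succeeds if $\gamma^{2t-1}\gg r$ and fails if $\gamma^{2t-1}\ll r$.*

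For dense graphs these gaps are $n^{-1/2+1/(4t)}$ and $n^{-1/2+1/(4t-2)}$.

PROOF. Centering deletes $\mu uu^T$ from (1) and leaves $W$ unchanged. All of $\lambda_1,\dots,\lambda_k$ now lie in $[\theta\pi_k-R,\theta+R]$. Set $D_{\rm top}=0$ and start the sum for $D_{\rm mid}$ at $\ell=1$. The proofs of Lemma 2(ii)–(iv), Theorem 4, Lemma 5 and (7) then apply with $N_2=S'=0$.

For equal blocks the criterion is therefore $S\gg N_1$. For unequal blocks, $S\ll\gamma$ gives failure by Lemma 5(ii) and (7). If $S\gg\gamma$, then $\theta^{2t-1}\gg n/\sqrt d$. Hence $\theta\to\infty$ and $\gamma\gg N_1$, and Theorem 4 gives success. □

A fractional power costs more to compute than a square. However, the squared distance at $t=3/2$ is $x^T|\hat A|^3x$, and dropping the absolute value gives
$$x^T\hat A^3x=\langle\hat A_i-\hat A_j,\ \hat A^2_i-\hat A^2_j\rangle .$$
This takes one squaring and $O(n)$ operations per pair, as in [15]. It is an uncentered relative of the path counts in [5]. Because the cube is odd, the block-dependent offsets $\beta_a$ disappear.

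**THEOREM 9.** *Replace the squared distance in Step 2 by $\langle\hat A_i-\hat A_j,\hat A^2_i-\hat A^2_j\rangle$. For all block sizes, the algorithm then succeeds if $q-p\gg\sqrt q\,n^{-1/3}$.*

PROOF. Take $t=3/2$. The hypothesis says that $S\gg n^{-1/2}$, and we have $N_2=O(n^{-1/2})$. The proof of Lemma 1 applies to $\xi^3\chi(\xi)$, and no eigenvalue of $M$ is below $-R$. So, as in (4),
$$x^TM^3x=x^TW^3x+D_{\rm top}+D_{\rm mid}+O_P(1/n).$$

Since $\|W^3\|_F^2\le nR^6$, we have $(W^3)_{ij}=O_P(n^{-1/2})$. For the diagonal, let $W'$ be $W$ without row and column $i$, and let $w$ be the off-diagonal part of row $i$. Then
$$(W^3)_{ii}=w^TW'w+2W_{ii}\|w\|^2+W_{ii}^3 .$$
Given $w$, the first term has second moment $O(\|w\|^4/n)$. Also $\|w\|=O_P(1)$ and $W_{ii}=O_P(n^{-1/2})$. Hence $x^TW^3x=o_P(S)$.

By Lemma 2, $x^TM^3x$ is $o_P(S)$ for same-block pairs and at least $(2\pi_k^{2t}-o_P(1))S$ for the others. Cut at $\pi_k^{2t}S$. □

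## 5. THE ERROR CURVE

Zhou and Woodruff measured the fraction of correct pairs by simulation, as a function of the exponent and of the gap. For equal blocks and small gaps, the limit law (6) gives its asymptotic value.

**THEOREM 10.** *Let the blocks be equal. Let $F_n$ be the distribution function of $\sigma N_1Z+2N_2Z'^2$, where $Z,Z'$ are independent standard Gaussians. Then*
$$\mathrm{err}=\inf_\tau\Big[\frac1k\big(1-F_n(\tau)\big)+\frac{k-1}k\,F_n\big(\tau-2k^{1-2t}S\big)\Big]+o_P(1).$$

PROOF. If $S\gg N$, both sides tend to 0. Otherwise $S/N$, $N_1/N$ and $N_2/N$ have finite limits, and $\tau\mapsto F_n(N\tau)$ converges uniformly to a continuous distribution function.

By (6) and Lemma 3(ii), the empirical distribution function of $(D-2\beta_1)/N$ over same-block pairs converges to the same limit, in probability at each point. The convergence is uniform because the functions are monotone and the limit is continuous. The same holds for different-block pairs after a shift by $2k^{1-2t}S/N$. Same-block pairs form a fraction $1/k+o(1)$ of all pairs, and the formula follows. □

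For two blocks the infimum is explicit whenever one kind of noise dominates. Let $\Phi$ be the Gaussian distribution function. If $N_1\gg N_2$, the best cut is at half the shift, and
$$\mathrm{err}=\Phi\Big(-\frac{(q-p)^{2t}(n/2)^{2t-1}}{\sigma\,d^{\,t-1/2}}\Big)+o_P(1).$$
If $N_2\gg N_1$, the best cut is at the shift itself, because $Z'^2$ has a decreasing density on $(0,\infty)$. Then
$$\mathrm{err}=\Phi\Big(-\Big(\frac\gamma2\Big)^{t}\sqrt{\frac{2np}{1-p}}\,\Big)+o_P(1).$$
For dense graphs the first formula covers all $t<3/2$, and the second covers all $t>3/2$.

## 6. FUTURE DIRECTIONS

Our lower bounds concern a single threshold applied to each pair. The noise from the top eigenvector stretches each cluster in only one direction, so a rule that links nodes through chains of close pairs may tolerate more of it. We do not know the best exponent for such a rule. We have also not determined the gap needed to get every pair right, or how the optimum moves when $k$ grows with $n$.

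## APPENDIX

## A. PROOF OF LEMMA 3 (THE BULK)

PROOF. We do not condition on $\|W\|\le R$ here. For $0<\eta\le1$ let $G=(W-z)^{-1}$, so that $\|G\|\le1/\eta$. For a node $i$ in block $a$, put $\Gamma_a=\mathbf EG_{ii}$ and $\Sigma_a=\mathrm{diag}(\mathbf EW_{il}^2)_l$. With $\bar\Gamma=\sum_a\pi_a\Gamma_a$, define
$$f_a=\mathbf E\,\mathrm{tr}(\Sigma_aG)=\bar\Gamma+\kappa\pi_a\Gamma_a,\qquad g_a=-\frac1{z+f_a}.$$
The imaginary parts of $f_a$ and $z$ have the same sign, so $|g_a|\le1/\eta$. By symmetry, $g_a=g_b$ when $s_a=s_b$.

Let $m(z)=\int(\xi-z)^{-1}d\rho(\xi)$. This is the unique root of $m^2+zm+1=0$ in the same half-plane as $z$, and $|m|<1$.

Suppose $w$ has at most $n$ independent centered coordinates, with $\mathbf Ew_l^2=O(1/n)$ and $|w_l|=O(d^{-1/2})$. For a fixed symmetric matrix $H$, expanding the square gives
$$\mathrm{Var}(w^THw)\le\frac C{nd}\sum_l|H_{ll}|^2+\frac C{n^2}\|H\|_F^2\le\frac{C'\|H\|^2}d.\tag{8}$$
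The final bound also holds for $w^THw'$ when $w'$ is an independent vector of the same kind.

**Step 1: the Schur complement.** Fix a set $T$ of at most four nodes. Let $W'$ be $W$ with the rows and columns in $T$ removed, let $G'$ be its resolvent, and let $X=W_{T^c,T}$. Let $f_T$ and $g_T$ be the diagonal matrices on $T$ with entries $f_a$ and $g_a$, according to the block of each node. Schur's formula gives $G_{TT}^{-1}=g_T^{-1}-\Delta$, where $\Delta=X^TG'X-f_T-W_{TT}$. Thus
$$G_{TT}-g_T=G_{TT}\,\Delta\,g_T.\tag{9}$$

Write $\Delta=\Delta_0+\Delta_1-W_{TT}$, where
$$\Delta_0=X^TG'X-\mathbf E[X^TG'X\mid W'].$$
By (8), $\mathbf E\|\Delta_0\|^2\le C/(d\eta^2)$. Also $\mathbf E\|W_{TT}\|^2\le C/n$.

The matrix $\Delta_1$ is diagonal. If $G'$ is padded with zeros, then $G-G'$ has rank at most 4 and norm at most $2/\eta$. So each diagonal entry of $\Delta_1$ equals $\mathrm{tr}(\Sigma_aG)-f_a+O(1/(n\eta))$. We bound the variance of this trace in two ways, both by the Efron–Stein inequality.

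- Resampling the upper-triangular part of one row changes $W$ by rank at most 2, and so changes the trace by $O(1/(n\eta))$. The variance is therefore $O(1/(n\eta^2))$.
- Resampling one entry $(l,l')$ adds to $W$ a matrix $K$ of rank at most 2 and norm at most $d^{-1/2}$, which is nonzero with probability at most $2q$. By the resolvent identity applied twice, the trace changes by at most $2d^{-1/2}|(G\Sigma_aG)_{ll'}|+C\|K\|^2/(n\eta^3)$. Since $\|G\Sigma_aG\|_F^2\le C/(n\eta^4)$, the variance is $O(1/(nd\eta^6))$.

Hence
$$\mathbf E\|\Delta\|^2\le\frac C{d\eta^2},\qquad\text{and}\qquad d\,\mathbf E\|\Delta_1\|^2\to0\ \text{ for fixed }z.\tag{10}$$

**Step 2: fixed $z$.** By (9) and (10), $\mathbf E\|G_{TT}-g_T\|^2\to0$. So $\Gamma_a=g_a+o(1)$. Since $\kappa\to0$, this gives $\bar\Gamma^2+z\bar\Gamma+1=o(1)$. Therefore $\bar\Gamma$, $\Gamma_a$ and $g_a$ tend to $m$, and $G_{TT}\to mI$ in $L^2$. Using (9), (10) and Cauchy–Schwarz once more,
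$$\sqrt d\ \mathbf E\big\|G_{TT}-g_T-m^2(\Delta_0-W_{TT})\big\|\to0.\tag{11}$$

**Step 3: the imaginary axis.** Let $\eta_0=d^{-1/2}\log d$. We show that for large $n$ and $z=\pm\mathrm i\eta$ with $0<\eta\le1$,
$$|g_a|+\big(\mathbf E\|G_{TT}\|^2\big)^{1/2}\le C\max\{1,\eta_0/\eta\}.\tag{12}$$
By conjugation it suffices to take $z=\mathrm i\eta$.

We use two monotonicity facts, the first as in [4]. Since
$$\|(G^2)_{TT}\|\le\|(G^*G)_{TT}\|=\|\mathrm{Im}\,G_{TT}\|/\eta\le\|G_{TT}\|/\eta,$$
the function $\eta\|G_{TT}(\mathrm i\eta)\|$ is nondecreasing. Next, let $J(\eta)=\min_a\mathrm{Im}(\mathrm i\eta+f_a)$. Then $|g_a|\le1/J$ and $J(1)\ge1$, and $J(\eta)/\eta$ is nonincreasing by the spectral theorem.

Suppose that $\eta\ge\eta_0$ and that $J\ge1/2$ on $[\eta,1]$. At any height in this interval, (9) shows that $\|G_{TT}\|>4$ forces $\|\Delta\|>1/4$. Let $\ell^*$ be the least $\ell\ge0$ with $\|G_{TT}(\mathrm i2^\ell\eta)\|\le4$. Then $\ell^*\le\log_2(1/\eta)$, and $\|G_{TT}(\mathrm i\eta)\|\le4\cdot2^{\ell^*}$ by monotonicity.

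For $\ell\ge1$, (10) at height $2^{\ell-1}\eta$ gives $\Pr[\ell^*=\ell]\le C4^{-\ell}/(d\eta^2)$. Therefore
$$\mathbf E\|G_{TT}(\mathrm i\eta)\|^2\le16+\frac{C\log(1/\eta)}{d\eta^2}\le17 .$$

Now (9) and (10) give $|\Gamma_a-g_a|\le C/\log d$. It follows that $|\Gamma_a|\le3$, that $f_a=\bar\Gamma+o(1)$, and that $\bar\Gamma^2+z\bar\Gamma+1=o(1)$, all uniformly in $\eta$. The roots of the quadratic are $\mathrm i(-\eta\pm\sqrt{\eta^2+4})/2$. As $\mathrm{Im}\,\bar\Gamma\ge0$, the lower root is at distance at least 1 from $\bar\Gamma$. So $\bar\Gamma$ is within $o(1)$ of the upper root, and $J(\eta)\ge1-o(1)$.

By continuity, $J\ge1/2$ on all of $[\eta_0,1]$, and (12) holds there. The two monotonicity facts extend (12) to $\eta<\eta_0$.

**Step 4: integration.** Let $\omega^{(n)}$ be $\omega$ with the part of $\omega_2$ on $\eta<\eta_0$ removed, and define
$$\beta_a=\int g_a\,d\omega^{(n)} .$$
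These numbers are real by the symmetry of $\omega$, and they agree for blocks of the same size.

Let $U_0=1$, $U_1=\xi$, $U_2=\xi^2-1,\dots$ be the orthonormal polynomials of $\rho$. Their generating function gives $(\xi-z)^{-1}=\sum_\ell(-1)^\ell m^{\ell+1}U_\ell(\xi)$ on $[-2,2]$. Hence
$$\phi_\ell:=\int\phi\,U_\ell\,d\rho=(-1)^\ell\int m^{\ell+1}d\omega .$$
In particular $\int m^2d\omega=0$, because $\phi$ is even, and $\int m^3d\omega=c_t$.

For part (i) of the lemma, note that
$$g_a-g_b=\kappa\cdot g_ag_b(\pi_a\Gamma_a-\pi_b\Gamma_b).$$
The factor after $\kappa$ is $m^3(\pi_a-\pi_b)+o(1)$ for fixed $z$. It is $O(\eta^{-3})$ everywhere, and by (12) it is $O(1)$ on the retained part of $\omega_2$. Dominated convergence proves (i).

Similarly, by (9), (10) and (12), the left side of (11) is $O(\eta^{-3})$ everywhere and $O(\eta^{-1})$ on the retained part of $\omega_2$. So its integral against $|\omega^{(n)}|$ tends to 0.

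The removed part contributes $O(\eta_0^{1+2t})$ in $L^1$ to $\int G_{TT}\,d\omega$, by (12). It contributes $O(d^{-1/2}\eta_0^{2t})$ to $\int m^2(\Delta_0-W_{TT})\,d\omega$. Both are $o(d^{-1/2})$. Since $\int m^2d\omega=0$, the term in $W_{TT}$ drops out, and
$$\phi(W)_{TT}=\beta_T+X^TBX-\mathbf E[X^TBX\mid W']+o_P(d^{-1/2}).\tag{13}$$
Here $\beta_T$ is diagonal with entries $\beta_a$, and
$$B=h(W'),\qquad h(\xi)=\int\frac{m(z)^2}{\xi-z}\,d\omega(z).$$

The function $h$ is real, bounded and continuous. Its coefficient on $U_\ell$ is $\phi_{\ell+2}$, so $\int h^2d\rho=\sum_{\ell\ge2}\phi_\ell^2=V_t$.

By Step 2 and the rank bound on $G-G'$, we have $\frac1n\sum_l\mathbf E|G'_{ll}-m|\to0$ for each $z$. This quantity is at most $2/\eta$, so integrating gives $\frac1n\sum_l\mathbf E|B_{ll}-c_t|\to0$. The convergence for each $z$ also shows that the spectral distribution of $W'$ tends to $\rho$. Hence $\|B\|\le C$ and, in probability,
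$$\frac1n\sum_l(B_{ll}-c_t)^2\to0,\qquad\frac1n\|B\|_F^2\to V_t.\tag{14}$$

**Step 5: the limit law.** For distinct $i,j\in T$, let $y_l=W_{il}-W_{jl}$ for $l\notin T$. By (13),
$$Y=\sqrt d\,\big(y^TBy-\mathbf E[y^TBy\mid W']\big)+o_P(1),\qquad Y'=\sum_ly_l+o_P(1).$$
The vector $y$ is independent of $W'$. So it suffices to find the limit of these main terms for deterministic matrices $B$ of bounded norm that satisfy (14).

The $y_l$ are independent and centered, with $|y_l|\le2/\sqrt d$. Since $q/p\to1$, uniformly in $l$,
$$\mathbf Ey_l^2=\frac{2+o(1)}n,\qquad\mathbf Ey_l^3=\frac{o(1)}{n\sqrt d},\qquad\mathrm{Var}(y_l^2)=\frac{2-4\bar p+o(1)}{nd}.$$
By (14), replacing every $B_{ll}$ by $c_t$ changes $Y$ by $o_P(1)$.

Let $L$ be the strictly lower triangular part of $B$. By (14), $\|L\|_F^2=\frac n2(V_t-c_t^2+o(1))$. Repeated halving writes $L$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $B$ on disjoint rows and columns. So $\|L\|=O(\log n)$.

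For real constants $\nu,\nu'$, the combination $\nu Y+\nu'Y'$ is, up to $o_P(1)$, the sum of the martingale differences
$$\zeta_l=\nu\sqrt d\,\big[c_t(y_l^2-\mathbf Ey_l^2)+2y_l(Ly)_l\big]+\nu'y_l .$$
Their conditional variances add up to
$$\nu^2c_t^2(2-4\bar p)+2\nu'^2+o(1)+4\nu^2d\sum_l(\mathbf Ey_l^2)(Ly)_l^2+\sum_lw_l(Ly)_l ,$$
with deterministic coefficients $w_l=O(\sqrt d/n)$.

The last term has mean 0 and variance $O(d\|L\|^2/n^2)=o(1)$. The term before it has mean $8\nu^2\bar p\,(V_t-c_t^2)+o(1)$, and by (8) its variance is $O(d\|L\|^4/n^2)=o(1)$. So the total is $\nu^2\sigma^2+2\nu'^2+o_P(1)$.

The rows of $L$ have bounded norm, so $\mathbf E(Ly)_l^4=O(1/(nd))$. It follows that $\sum_l\mathbf E\zeta_l^4=O(1/d)\to0$. A martingale whose conditional variances sum to a constant in the limit, and which satisfies this Lyapunov condition, is asymptotically Gaussian with that variance [8, Corollary 3.1]. Hence $(Y/\sigma,Y'/\sqrt2)$ converges to a standard Gaussian vector.

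Finally, let $T$ consist of two disjoint pairs of type $(a,b)$. Their vectors $y$ are independent of each other and of $W'$, so the two limits are independent. Two random pairs are disjoint with probability $1-O(1/n)$. Therefore the average over pairs of any bounded continuous function of $(Y/\sigma,Y'/\sqrt2)$ has the Gaussian mean in the limit, and its variance tends to 0. This proves (ii). □
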